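\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}

\title{Heavy Ball Training of Overparameterized ReLU Networks:\\ The Exact Rate, and Nearly Linear Width for Spread Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Heavy Ball (HB) flow for a two-layer ReLU network with standard Gaussian initialization. For $n$ samples whose neural tangent kernel has least eigenvalue $\lambda_0$, Bu, Xu and Chen gave the loss decay $\exp(-\sqrt{\lambda_0/2}\,t)$ at width of order $n^6/\lambda_0^4$. We determine the rate: for every friction $0<b<2\sqrt{\lambda_0}$, the decay exponent of the loss is exactly $b$. At the friction they use, this doubles the exponent.

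The width we need is $\tilde O(n\chi/\lambda_0^4)$, where $\chi$ is an explicit function of the input matrix $X$ with $1\le\chi\le\|X\|^2\le n$. For up to $p^2$ random inputs in high dimension $p$, with arbitrary bounded labels, this is linear in $n$ up to logarithms. At the same width, the HB iteration comes arbitrarily close to Polyak's optimal rate for quadratics, and Nesterov's flow with friction $\gamma/t$, $\gamma>2$, has loss $O(t^{-\gamma+\eps})$.
\end{abstract}

\section{Introduction}

A wide network trained from random weights behaves much like a linear model, whose Gram matrix is the neural tangent kernel (NTK) \cite{jacot}. For two-layer ReLU networks, Du et al.\ \cite{du} deduced that gradient descent (GD) converges linearly at width $n^6/\lambda_0^4$. Song and Yang \cite{song} lowered the width to $n^4/\lambda_0^4$, up to logarithms. Oymak and Soltanolkotabi \cite{oymak} obtained the data-dependent bound $n\|X\|^6/\lambda_0^4$. For $p\le n\lesssim p^2$ random inputs in $\R^p$ their bound is $n^4/p^3$, and they point out the gap to their bound $n^2/p$ for smooth activations. Munteanu et al.\ \cite{munteanu} reach $n^2/\lambda_0^2$ after changing the initialization and scaling of the network.

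Less is known about momentum. Bu, Xu and Chen \cite{bu} treated the HB and Nesterov flows at width $n^6/\lambda_0^4$ or more, and Liu et al.\ \cite{liu24} carried their approach over to high-resolution equations. In discrete time, Wang, Lin and Abernethy \cite{wang} proved the contraction factor $1-1/(4\sqrt\kappa)$ for HB, where $\kappa$ is the condition number of the kernel. Liu, Pan and Tao \cite{liu22} proved $1-1/(2\sqrt\kappa)$ for Nesterov's method. Both results need width at least of order $n^4\kappa^2$.

For a quadratic with least curvature $\lambda_0$, HB attains the exponent $2\sqrt{\lambda_0}$ in continuous time and the factor $1-2/(\sqrt\kappa+1)$ in discrete time \cite{polyak}. Kassing and Weissmann \cite{kassing} recover these rates locally and asymptotically for $C^4$ objectives with a Polyak--{\L}ojasiewicz inequality. The loss of a ReLU network is not even $C^1$, and its trajectory may converge to a kink. This leaves two questions:
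\begin{itemize}
\item What is the true rate of HB on a finite ReLU network?
\item Can that rate be guaranteed when the width is comparable to the sample size?
\end{itemize}

We answer the first question for every friction below the critical value, with upper and lower bounds. We answer the second positively for well-spread inputs, through a width bound that applies to every data set. Up to logarithms, it replaces the factor $\|X\|^6$ of \cite{oymak} by $\chi\le\|X\|^2$. For $n\approx p^2$ random inputs it gives width $\tilde O(n)$, where \cite{oymak} needs $n^{5/2}$ for unaccelerated GD. The two main tools are a new bound on the variation of the Jacobian (Lemma~\ref{lem:jac}) and an energy identity that remains valid across kinks (Lemma~\ref{lem:exact}).

\section{Preliminaries}

The data are pairwise non-parallel unit vectors $x_1,\dots,x_n\in\R^p$, which form the rows of $X$, and labels with $|y_i|\le1$. Any other constant bound on the labels affects only our constants. With $\sigma(g)=\max\{g,0\}$ and $W=(w_1,\dots,w_m)\in\R^{mp}$, let
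\[
f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad \Delta=f-y,\qquad L=\tfrac12\|\Delta\|^2 .
\]
The initial values $w_r(0)\sim\mathcal N(0,I)$ and $a_r\sim\operatorname{unif}\{-1,1\}$ are independent, and only $W$ is trained. Norms are Euclidean or spectral unless marked otherwise. We write $g_{ri}=w_r(0)^\top x_i$. For a failure probability $\delta\in(0,1)$ we put $\ell=\log(8n/\delta)$.

\begin{fact}[\cite{du}]
The matrix
\[
H^\infty_{ij}=x_i^\top x_j\,\mathbb P(g_{1i}\ge0,\ g_{1j}\ge0)
=x_i^\top x_j\Big(\frac12-\frac{\arccos(x_i^\top x_j)}{2\pi}\Big)
\]
has least eigenvalue $\lambda_0\in(0,1/2]$.
\end{fact}

Let $\cJ(W)$ be the set of linear maps $J:\R^{mp}\to\R^n$ of the form
\[
(JZ)_i=\frac1{\sqrt m}\sum_r a_rs_{ri}\,x_i^\top z_r,\qquad s_{ri}\in\partial\sigma(w_r^\top x_i),
\]
where $\partial\sigma(0)=[0,1]$. Almost surely $\cJ(W(0))$ has a single element $J_0$. The flow with friction $b$ is
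\begin{equation}\label{eq:flow}
\dot W=V,\qquad \dot V=-bV-J^\top\Delta,\qquad J=J(t)\in\cJ(W(t)),\qquad V(0)=0 .
\end{equation}
A solution is a pair $(W,V)$ that is continuous on $[0,\infty)$, locally absolutely continuous on $(0,\infty)$, and satisfies \eqref{eq:flow} almost everywhere. For constant $b$, solutions exist because the right-hand side is upper semicontinuous with compact convex values and linear growth \cite{filippov}. Our results hold for every solution, hence for every choice of $\sigma'(0)\in[0,1]$.

The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Applying this to each $w_r^\top x_i$ gives, almost everywhere,
\begin{equation}\label{eq:chain}
\dot\Delta=JV,\qquad \dot\cE=-b\|V\|^2,\qquad\text{where }\cE=L+\tfrac12\|V\|^2 .
\end{equation}
Likewise $\Delta(W')-\Delta(W)=\bar J(W'-W)$, where $\bar J$ is an average of elements of $\cJ$ along the segment from $W$ to $W'$.

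The following is the result that we improve.

\begin{theorem}[{as stated in \cite[Theorem 2]{bu}}]\label{thm:bu}
Let $b=\sqrt{2\lambda_0}$ and $m=\Omega(n^6/(\delta^3\lambda_0^4))$. With probability at least $1-\delta$,
\[
L(t)\le\frac4{\lambda_0}e^{-\sqrt{\lambda_0/2}\,t}\hat L(0),\qquad \hat L(0)=\tfrac12\|J_0^\top\Delta(0)\|^2 .
\]
\end{theorem}

The argument in \cite{bu} differentiates $\dot\Delta$ and the kernel $JJ^\top$, and discards the resulting Dirac masses; this approximation is also noted in \cite{liu22}. Both quantities jump when a neuron crosses a kink, so an almost-everywhere bound on their derivatives cannot simply be integrated. We do not use Theorem~\ref{thm:bu}, and all our Lyapunov functions are locally absolutely continuous.

Our width depends on the inputs through
\begin{equation}\label{eq:chi}
\chi=\min_{0\le\theta\le1}\Big\{n\theta^4+\sup_{\|z\|=1}\sum_{i=1}^n(z^\top x_i)^2\,\I\{|z^\top x_i|>\theta\}\Big\}.
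\end{equation}
The minimum is attained by lower semicontinuity. Roughly, $\chi$ is small when no direction is strongly correlated with many inputs. The next proposition is proved in Appendix~\ref{app:chi}.

\begin{proposition}\label{prop:chi}
Every data set satisfies
\[
1\le\chi\le\|X\|^2\le n,\qquad \chi\le2+4n\max_{i\ne j}(x_i^\top x_j)^2 .
\]
If the inputs are independent and uniform on the sphere, then with probability at least $1-\delta$ we have $\chi\le C(1+n\ell^2/p^2)$ for an absolute constant $C$. On the same event, $\lambda_0\ge1/200$ provided that $n\le p^2$ and $p\ge128\ell^3$.
\end{proposition}

\section{Heavy Ball with Friction}

\begin{theorem}\label{thm:main}
Fix $\zeta\in(0,1)$ and $\eps\in(0,1/4]$, and let $b=2\zeta\sqrt{\lambda_0}$. There is $C=C(\zeta,\eps)$ such that, if
\begin{equation}\label{eq:width}
m\ge C\,\frac{n\chi\,\ell^5}{\lambda_0^4},
\end{equation}
then with probability at least $1-\delta$ every solution of \eqref{eq:flow} converges to a zero of $L$ and has the following properties.
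\begin{enumerate}
\item[(a)] For all $t\ge0$,
\[
L(t)\le\frac{1+\eps}{1-\zeta^2}\,e^{-(1-\eps)bt}L(0).
\]
\item[(b)] The exponent is exactly $b$: unless $L(0)=0$,
\[
0<\limsup_{t\to\infty}e^{bt}L(t)<\infty .
\]
\item[(c)] If also $m\ge Cn^3\|X\|^4\ell/\lambda_0^4$, then
\[
L(t)\le\frac{1+\eps}{1-\zeta^2}\,e^{-bt}L(0)\quad\text{for all }t\ge0,
\qquad \limsup_{t\to\infty}e^{bt}L(t)\ge\frac{L(0)}5 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:bu} concerns $\zeta=1/\sqrt2$. Its width implies both of our width conditions, so under its hypotheses we obtain
\[
L(t)\le2(1+\eps)\,e^{-\sqrt{2\lambda_0}\,t}L(0),
\]
and no larger exponent is possible. Taking $\zeta$ close to $1$ in (a) gives any exponent below $2\sqrt{\lambda_0}$ at the width \eqref{eq:width}.

These bounds match the linearized model. Its slowest mode solves $\ddot u+b\dot u+\lambda_0u=0$ with $\dot u(0)=0$. For $\zeta<1$ it has $\sup_te^{bt}u(t)^2=u(0)^2/(1-\zeta^2)$, and no friction gives $u^2$ an exponent above $2\sqrt{\lambda_0}$.

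By Proposition~\ref{prop:chi}, the width \eqref{eq:width} is $\tilde O(n\|X\|^2/\lambda_0^4)$ for all data. It is $\tilde O(n/\lambda_0^4)$ whenever the pairwise inner products are $O(n^{-1/2})$. For $n\le p^2$ uniform inputs with $p\ge128\ell^3$, it is $O(n\ell^7)$.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with three standard properties of the initialization, proved in Appendix~\ref{app:init}.

\begin{lemma}\label{lem:init}
Let $\xi\in(0,1/2]$ and $m\ge3n\ell/(\xi^2\lambda_0)$. With probability at least $1-3\delta/4$,
\begin{gather}
(1-\xi)^2H^\infty\preceq J_0J_0^\top\preceq(1+\xi)^2H^\infty,\qquad L(0)\le3n\ell,\label{eq:init}\\
\#\{r:|g_{ri}|\le s\}\le8(ms+\ell)\quad\text{for all }i\text{ and all }s\ge0.\label{eq:count}
\end{gather}
\end{lemma}

The next lemma is the source of the improved width. Bounding the number of activation changes one sample at a time, as in \cite{du,oymak}, ignores the fact that different samples change at different neurons. The proof, in Appendix~\ref{app:jac}, captures this by splitting the indicators of thin bands into low and high frequencies.

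\begin{lemma}\label{lem:jac}
Let $\xi\in(0,1/2]$, $K\ge1$ and $m\ge C_0K^2\xi^{-6}n\chi\ell^5/\lambda_0^4$, where $C_0$ is a suitable absolute constant. Put
\[
\cB=\big\{W:\|W-W(0)\|\le K\sqrt{L(0)/\lambda_0}\big\}.
\]
With probability at least $1-\delta$, the bounds \eqref{eq:init} and \eqref{eq:count} hold, and
\begin{equation}\label{eq:jac}
\|J-J_0\|\le\xi\sqrt{\lambda_0}\qquad\text{for all }W\in\cB\text{ and }J\in\cJ(W).
\end{equation}
\end{lemma}

The rest of the argument is deterministic and takes place on this event. If $L(0)=0$ the solution is constant by \eqref{eq:chain}, so assume $L(0)>0$.

Let $J_0^+=J_0^\top(J_0J_0^\top)^{-1}$, so that $\|J_0^+\|\le1/((1-\xi)\sqrt{\lambda_0})$. Let $\Pi=I-J_0^+J_0$ be the orthogonal projection onto $\ker J_0$. Adding a position--velocity term to the energy is a classical device for damped systems (see, e.g., \cite{su,adr}). We take $J_0^+\Delta$ as the position and set
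\[
M=\langle J_0^+\Delta,V\rangle,\qquad \cP=\cE+\tfrac b2M .
\]
By \eqref{eq:flow} and \eqref{eq:chain},
\[
\dot M=\langle J_0^+JV,V\rangle-bM-\Delta^\top JJ_0^+\Delta .
\]
While $W\in\cB$, replacing $J$ by $J_0$ changes the right side by at most $2\xi(\|V\|^2+\|\Delta\|^2)=4\xi\cE$, and turns it into $\|V\|^2-\|\Pi V\|^2-bM-\|\Delta\|^2$. Allowing $b$ to depend on time for later use, we obtain
\begin{equation}\label{eq:P}
\Big|\dot\cP+b\cP+\tfrac b2\|\Pi V\|^2-\tfrac{\dot b}2M\Big|\le2\xi b\,\cE\qquad\text{while }W\in\cB .
\end{equation}

Now let $b=2\zeta\sqrt{\lambda_0}$ and $K=3/(\zeta\sqrt{1-\zeta})$. Until the end of this section, $C$ denotes constants depending only on $\zeta$, and $\xi$ is sufficiently small in terms of $\zeta$ and $\eps$. Put $\zeta'=\zeta/(1-\xi)\le(1+\zeta)/2$. Since $\frac b2|M|\le\zeta'\|\Delta\|\|V\|$,
\begin{equation}\label{eq:equiv}
\tfrac{1-\zeta}2\,\cE\le\cP\le2\cE,\qquad (1-\zeta'^2)L\le\cP,\qquad \cP(0)=L(0).
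\end{equation}

\begin{lemma}\label{lem:lyap}
The solution stays in $\cB$ and converges to a zero $W^\infty$ of $L$. For $0\le s\le t$,
\begin{gather}
e^{-(1+\eps)b(t-s)}\cP(s)\le\cP(t)\le e^{-(1-\eps)b(t-s)}\cP(s),\label{eq:two}\\
\|W(t)-W^\infty\|\le K\sqrt{\cP(t)/\lambda_0},\label{eq:dist}\\
\int_0^te^{-b(t-u)}\|\Delta(u)\|\,du\le C\sqrt{\cP(t)/\lambda_0},\qquad \|\Pi V(t)\|\le C\xi\sqrt{\cP(t)}.\label{eq:conv}
\end{gather}
\end{lemma}

\begin{proof}
Let $T\le\infty$ be the first time that $W$ reaches the boundary of $\cB$. On $[0,T)$, \eqref{eq:P} and \eqref{eq:equiv} give $\dot\cP\le-(1-C\xi)b\cP$, which proves the upper bound in \eqref{eq:two} there. As $\|V\|\le2\sqrt{\cP/(1-\zeta)}$,
\[
\int_t^T\|V\|\le\frac4{(1-\eps)b}\sqrt{\frac{\cP(t)}{1-\zeta}}\le\frac89K\sqrt{\cP(t)/\lambda_0}.
\]
Taking $t=0$ shows that $T=\infty$. Hence $W$ converges, its limit has zero loss, and \eqref{eq:dist} holds.

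Next let $T'\le\infty$ be the first time that $\|\Pi V\|^2=\xi\cP$. It is positive because $V(0)=0$. Up to time $T'$, \eqref{eq:P} gives $\dot\cP\ge-(1+C\xi)b\cP$. This proves the lower bound in \eqref{eq:two} there, and in particular $\cP>0$. It follows that $\|\Delta(u)\|\le Ce^{5b(t-u)/8}\sqrt{\cP(t)}$ for $u\le t\le T'$, which gives the first part of \eqref{eq:conv}. Since $\Pi J_0^\top=0$,
\begin{equation}\label{eq:ker}
\Pi\dot V=-b\,\Pi V-\Pi(J-J_0)^\top\Delta .
\end{equation}
Variation of constants and \eqref{eq:jac} now give the second part of \eqref{eq:conv} up to time $T'$. For small $\xi$ we have $C^2\xi^2<\xi$, so $T'=\infty$.
\end{proof}

To remove $\eps$ from the exponent, we center the cross term at the limit point. Energies of this form give sharp rates for convex objectives under a homogeneity-type condition \cite{adr}. Here the homogeneity comes from the piecewise linearity of the network. Put
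\[
D=W-W^\infty,\qquad \cQ=\cE+\tfrac b2\langle D,V\rangle,\qquad g^\infty_{ri}=x_i^\top w_r^\infty ,
\]
and write $D_r=w_r-w_r^\infty$.

\begin{lemma}\label{lem:exact}
We have $\cQ(0)=L(0)$ and $|\cQ-\cP|\le C\xi\cP$. Almost everywhere,
\begin{equation}\label{eq:drift}
\Big|\frac d{dt}\log(e^{bt}\cQ)\Big|\le\frac{Cb}{\sqrt{m\cP}}\sum_{r,i}|g^\infty_{ri}|\;\I\{|g^\infty_{ri}|\le\|D_r\|\}.
\end{equation}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:ker} over $[t,\infty)$ gives
\[
b\|\Pi D(t)\|\le\|\Pi V(t)\|+\xi\sqrt{\lambda_0}\int_t^\infty\|\Delta\|\le C\xi\sqrt{\cP(t)}.
\]
The segment from $W^\infty$ to $W$ lies in $\cB$, so $\|J_0D-\Delta\|\le\xi\sqrt{\lambda_0}\|D\|$. By \eqref{eq:dist}, the vector
\[
D-J_0^+\Delta=\Pi D+J_0^+(J_0D-\Delta)
\]
therefore has norm at most $C\xi\sqrt{\cP/\lambda_0}$. This proves $|\cQ-\cP|\le C\xi\cP$.

Direct differentiation gives the identity
\[
\dot\cQ=-b\cQ+\tfrac b2\,\Delta^\top(\Delta-JD).
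\]
Since $\Delta(W^\infty)=0$ and $\sigma(w_r^\top x_i)=s_{ri}w_r^\top x_i$,
\[
(\Delta-JD)_i=\frac1{\sqrt m}\sum_ra_r\big(s_{ri}g^\infty_{ri}-\sigma(g^\infty_{ri})\big).
\]
Each bracket has absolute value at most $|g^\infty_{ri}|$. It vanishes when $\|D_r\|<|g^\infty_{ri}|$, because $w_r^\top x_i$ and $g^\infty_{ri}$ then have the same strict sign. Finally $\|\Delta\|/\cQ\le C/\sqrt\cP$, and \eqref{eq:drift} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from \eqref{eq:equiv} and \eqref{eq:two}.

For (b), note that a pair with $g^\infty_{ri}=0$ contributes nothing to \eqref{eq:drift}, however often its activation switches. Each of the finitely many other pairs stops contributing after a finite time, since $D\to0$. Thus $e^{bt}\cQ$ is eventually a positive constant, and $F(t)=e^{bt}\cE(t)$ stays between two positive constants. This gives the upper bound. By \eqref{eq:chain}, $\dot F=b(2e^{bt}L-F)$. Averaging this over $[0,T]$ and letting $T\to\infty$ gives
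\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}e^{bt}L(t)\ge\tfrac12\inf_tF(t)>0 .
\end{equation}

For (c) we integrate \eqref{eq:drift} over all times. The force on a single neuron has norm at most $\|X\|\|\Delta\|/\sqrt m$. By \eqref{eq:conv}, $\|\dot w_r\|\le C\|X\|\sqrt{\cP/(m\lambda_0)}$. Hence, by \eqref{eq:two},
\[
\|D_r(t)\|\le\rho(t):=\frac{C_1\|X\|}{\lambda_0}\sqrt{\frac{\cP(t)}m}
\]
for some $C_1=C_1(\zeta)$. The right side of \eqref{eq:drift} is therefore at most
\[
\frac{C\|X\|}{\lambda_0m}\sum_{r,i}\frac{b\,|g^\infty_{ri}|}{\rho(t)}\,\I\{|g^\infty_{ri}|\le\rho(t)\}.
\]
Only pairs with $0<|g^\infty_{ri}|\le\rho(0)$ contribute. For such a pair, let $T$ solve $\rho(T)=|g^\infty_{ri}|$. By \eqref{eq:two}, the integral of its term is
\[
\int_0^Tb\,\frac{\rho(T)}{\rho(t)}\,dt\le\int_0^Tb\,e^{-3b(T-t)/8}\,dt\le3 .
\]
These pairs satisfy $|g_{ri}|\le2\rho(0)$, so by \eqref{eq:count} there are at most $8n(2m\rho(0)+\ell)$ of them. Using $L(0)\le3n\ell$, we conclude that
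\[
\sup_t\Big|\log\frac{e^{bt}\cQ(t)}{L(0)}\Big|\le C\Big(\frac{n^{3/2}\|X\|^2\sqrt\ell}{\lambda_0^2\sqrt m}+\frac{n\|X\|\ell}{\lambda_0m}\Big).
\]
The width in (c) makes this at most $\xi$. Then $|e^{bt}\cP(t)/L(0)-1|\le C\xi$ for all $t$, and both claims follow from \eqref{eq:equiv} and \eqref{eq:avg}.
\end{proof}

\section{Nesterov's Accelerated Gradient Flow}

The continuous limit of Nesterov's method is \eqref{eq:flow} with $b(t)=\gamma/t$ \cite{su}. For $\gamma>6$ and $4<\alpha\le2\gamma/3$, Theorem~3 of \cite{bu} states the rate $t^{-\alpha}$ at a width that grows like $n^{5\alpha/2-4}$. We obtain every exponent below $\gamma$, which is the exponent for quadratics \cite{su,adr}. The parameter $\gamma$ enters our width only through a constant, and the classical choice $\gamma=3$ is covered.

\begin{theorem}\label{thm:nag}
Let $\gamma>2$, $0<\eps<\gamma-2$ and $b(t)=\gamma/t$. There is $C=C(\gamma,\eps)$ such that under \eqref{eq:width}, with probability at least $1-\delta$, every solution of \eqref{eq:flow} satisfies
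\[
L(t)\le C\big(\sqrt{\lambda_0}\,t\big)^{-(\gamma-\eps)}L(0)\qquad\text{for all }t>0 .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:nag}}

Apply Lemma~\ref{lem:jac} with $\xi=\eps/(6\gamma)$ and $K=3\gamma^2/(\xi(\gamma-\eps-2))$, and put $t_0=\gamma/(\xi\sqrt{\lambda_0})$. For $t\ge t_0$ we have $b\le\xi\sqrt{\lambda_0}$, so $\frac b2|M|\le\xi\cE$ and $\frac12|\dot bM|\le\xi b\cE$. For such $t$, as long as $W$ has not left $\cB$, \eqref{eq:P} gives
\[
\dot\cP\le-b\cP+3\xi b\cE\le-(1-6\xi)b\cP=-\frac{\gamma-\eps}t\,\cP .
\]
Also $\cE\le L(0)$ at all times. Hence $\cE(t)\le2L(0)\min\{1,(t_0/t)^{\gamma-\eps}\}$ up to the exit time from $\cB$. The path up to that time has length at most
\[
2t_0\sqrt{L(0)}\,\frac{\gamma-\eps}{\gamma-\eps-2}<K\sqrt{L(0)/\lambda_0}.
\]
So the solution never leaves $\cB$, and the bound on $\cE$ holds for all $t$. \qed

\section{Extension to Discrete Time}

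Consider the HB iteration
\[
W_{k+1}=W_k-\eta J_k^\top\Delta_k+\beta(W_k-W_{k-1}),\qquad J_k\in\cJ(W_k),\qquad W_{-1}=W_0=W(0),
\]
where $\Delta_k=\Delta(W_k)$. Let $\kappa=\|H^\infty\|/\lambda_0$. We use Polyak's parameters \cite{polyak} for a slightly enlarged spectral interval.

\begin{theorem}\label{thm:disc}
Let $\eps\in(0,1/4]$, $\mu_-=(1-\eps)\sqrt{\lambda_0}$, $\mu_+=(1+\eps)\sqrt{\kappa\lambda_0}$, and
\[
\eta=\frac4{(\mu_++\mu_-)^2},\qquad \beta=\Big(\frac{\mu_+-\mu_-}{\mu_++\mu_-}\Big)^2 .
\]
There is $C=C(\eps)$ such that under \eqref{eq:width}, with probability at least $1-\delta$,
\[
L(W_k)\le C\Big(1-\frac{2(1-3\eps)}{\sqrt\kappa+1}\Big)^{2k}L(W_0)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Constants $C$ depend only on $\eps$. We use Lemma~\ref{lem:jac} with $\xi\le\eps/2$ small and $K$ large in terms of $\eps$. Put $h=\sqrt\eta$ and $V_k=(W_k-W_{k-1})/h$. Then
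\begin{equation}\label{eq:disc}
V_{k+1}=\beta V_k-hJ_k^\top\Delta_k,\qquad \Delta_{k+1}=\Delta_k+h\bar J_kV_{k+1},
\end{equation}
where $\bar J_k$ is an average along the segment from $W_k$ to $W_{k+1}$.

First replace $J_k$ and $\bar J_k$ by $J_0$. The resulting linear map multiplies $\Pi V$ by $\beta$. For each singular value $s$ of $J_0$, it acts on the corresponding coordinates $z=(u,v)$ of $(\Delta,V)$ by
\[
A_s=\begin{pmatrix}1-h^2s^2&hs\beta\\-hs&\beta\end{pmatrix},\qquad\det A_s=\beta .
\]
Consequently $A_s$ multiplies the quadratic form
\[
-\frac{\det[z,A_sz]}{hs}=u^2+\beta v^2+2\varrho\sqrt\beta\,uv,\qquad \varrho=\frac{\mu_+\mu_--s^2}{s(\mu_+-\mu_-)},
\]
by exactly $\beta$. We have $\sqrt\beta\ge\eps$, and by \eqref{eq:init},
\[
1-\varrho=\frac{(s-\mu_-)(s+\mu_+)}{s(\mu_+-\mu_-)}\ge1-\frac{\mu_-}s\ge\frac\eps2,\qquad
1+\varrho=\frac{(\mu_+-s)(s+\mu_-)}{s(\mu_+-\mu_-)}\ge1-\frac s{\mu_+}\ge\frac\eps4 .
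\]
The sum of these forms and $\|\Pi V\|^2$ is therefore the square of a norm $N$, equivalent to the Euclidean norm up to factors $C$. The linear map contracts $N$ by the factor $\sqrt\beta=1-h\mu_-$.

Let $q=1-(1-2\eps)h\sqrt{\lambda_0}$ and $N_k=N(\Delta_k,V_k)$. Suppose that $W_j\in\cB$ and $N_j\le q^jN_0$ for all $j\le k$. Since $h\|J_j\|\le h\mu_+\le2$, we have $\|V_{j+1}\|\le CN_j$. Thus
\[
\|W_{k+1}-W_0\|\le\frac{ChN_0}{1-q}\le C\sqrt{L(W_0)/\lambda_0},
\]
and $W_{k+1}\in\cB$ by the choice of $K$. So \eqref{eq:jac} applies to both $J_k$ and $\bar J_k$, and the step \eqref{eq:disc} differs from the linear step by at most $Ch\xi\sqrt{\lambda_0}N_k$ in the norm $N$. When $C\xi\le\eps$, this gives $N_{k+1}\le qN_k$ and closes the induction. Finally, $(1-2\eps)h\sqrt{\lambda_0}\ge2(1-3\eps)/(\sqrt\kappa+1)$.
\end{proof}

\section{Discussion}

Below the critical friction, the kinks of a wide ReLU network do not change the decay exponent of the HB flow. A kink through the limit point leaves the energy identity intact, and every other kink matters only for a finite time. The width needed is nearly linear in $n$ when $\chi$ and $1/\lambda_0$ are polylogarithmic.

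We prove no lower bound on the width, so we do not claim that \eqref{eq:width} is necessary. At that width, the constants in Theorem~\ref{thm:main}(b) depend on the trajectory. We do not know whether the uniform constants of part (c) hold without its extra width condition. We have also not treated the training of both layers or of deeper networks.

\begin{thebibliography}{99}\small
\bibitem{adr} J.-F. Aujol, C. Dossal and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.}, 2019. arXiv:1805.05719.
\bibitem{bu} Z. Bu, S. Xu and K. Chen. A dynamical view on optimization algorithms of overparameterized neural networks. \emph{AISTATS}, 2021. arXiv:2010.13165.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019. arXiv:1810.02054.
\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
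\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{kassing} S. Kassing and S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--{\L}ojasiewicz inequality. arXiv:2410.16849.
\bibitem{liu22} X. Liu, Z. Pan and W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. arXiv:2107.01832.
\bibitem{liu24} X. Liu, W. Tao, W. Li, D. Zhan, J. Wang and Z. Pan. Provable acceleration of Nesterov's accelerated gradient method over heavy ball method in training over-parameterized neural networks. \emph{IJCAI}, 2024. arXiv:2208.03941.
\bibitem{munteanu} A. Munteanu, S. Omlor, Z. Song and D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. \emph{ICML}, 2022. arXiv:2206.12802.
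\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{song} Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593.
\bibitem{su} W. Su, S. Boyd and E. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{JMLR}, 2016.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. \emph{ICML}, 2021. arXiv:2010.01618.
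\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

We use the following consequences of the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $B$. Then
\begin{align}
\mathbb P(\|Y-I\|\ge\xi)&\le2ke^{-\xi^2/(3B)}&&\text{if }\mathbb EY=I\text{ and }0<\xi\le1,\label{eq:ch1}\\
\mathbb P(\|Y\|\ge s)&\le ke^{-s/B}&&\text{if }s\ge8\|\mathbb EY\|.\label{eq:ch2}
\end{align}

The matrix $(H^\infty)^{-1/2}J_0J_0^\top(H^\infty)^{-1/2}$ has mean $I$, and each neuron contributes a summand of norm at most $n/(m\lambda_0)$. By \eqref{eq:ch1}, the first bound in \eqref{eq:init} fails with probability at most $2ne^{-\ell}=\delta/4$.

Next, $\mathbb Ee^{sa_r\sigma(g_{ri})}\le\mathbb E\cosh(sg_{ri})=e^{s^2/2}$. So $\max_i|f_i(W(0))|\le\sqrt{2\ell}$ except with probability $\delta/4$, and then $L(0)\le n(2\ell+1)\le3n\ell$.

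Finally, for each integer $j\ge1$ the count $\#\{r:|g_{ri}|\le j\ell/m\}$ has mean at most $j\ell$. By \eqref{eq:ch2} with $k=1$, it exceeds $8j\ell$ with probability at most $e^{-j\ell}$. The sum of these probabilities over $i$ and $j$ is at most $\delta/4$. Rounding $s$ up to a positive multiple of $\ell/m$ gives \eqref{eq:count}. \qed

\section{Deriving the Width: Proof of Lemma~\ref{lem:jac}}\label{app:jac}

Write $\Av$ for the average over $r\in[m]$. Let $\alpha=c_0\xi^2\lambda_0/\ell$, where the absolute constant $c_0\le1/4$ is chosen at the end, and take $C_0=3/c_0^3$. Below, $C$ denotes absolute constants independent of $c_0$.

We work on the event of Lemma~\ref{lem:init}. For $W\in\cB$ put $R_r=\|w_r-w_r(0)\|$. The assumption on $m$ gives
\begin{equation}\label{eq:budget}
\Av R_r^2\le\frac{3K^2n\ell}{\lambda_0m}\le\frac{\alpha^3}{\chi\ell},\qquad \frac{n\ell}m\le\frac\alpha\chi .
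\end{equation}

\subsection{High frequencies decorrelate across samples}

Let $\cT=\{2^{-j}\alpha:0\le j\le\lceil\log_2n\rceil\}$, so that $|\cT|\le2\ell$. For every $s\in(\alpha/n,\alpha]$ there is $\tau\in\cT$ with $s\le\tau<2s$. Sums and maxima over $\tau$ always range within $\cT$. Define
\[
\psi_\tau(g)=\I\{|g|\le\tau\}-\frac1{2\pi}\int_{-1/\alpha}^{1/\alpha}\frac{2\sin(\omega\tau)}\omega\,\cos(\omega g)\,d\omega .
\]
The subtracted term has absolute value at most $\tau/\alpha$. Hence
\begin{equation}\label{eq:split}
\I\{|g|\le\tau\}\le\tau/\alpha+\psi_\tau(g),\qquad |\psi_\tau|\le2 .
\end{equation}
The Fourier transform $\hat\psi_\tau$ is that of the indicator, restricted to $|\omega|>1/\alpha$. In particular $\int\psi_\tau^2\le2\tau$ and $\int|\hat\psi_\tau|^2\le4\pi\tau$.

Let $\Sigma_\tau$ be the $n\times n$ matrix with entries $\Av\psi_\tau(g_{ri})\psi_\tau(g_{rj})$. We claim that $\|\mathbb E\Sigma_\tau\|\le3\tau$.

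Let $\vartheta$ be the angle between $x_i$ and $x_j$, where $i\ne j$. Testing $H^\infty$ on $e_i-e_j$ and using $\vartheta\cos\vartheta\le\sin\vartheta\le\|x_i-x_j\|$ gives
\[
\lambda_0\le\frac{1-\cos\vartheta}2+\frac{\vartheta\cos\vartheta}{2\pi}\le\|x_i-x_j\| .
\]
So for each $i$, at most one index $j$ has $\|x_i+x_j\|<\lambda_0/2$. For that index and for $j=i$, Cauchy--Schwarz and the bound on the Gaussian density give $|\mathbb E(\Sigma_\tau)_{ij}|\le\tau$.

For every other $j$ we have $\sin\vartheta=\frac12\|x_i-x_j\|\|x_i+x_j\|\ge\lambda_0/\sqrt8$. The pair $(g_{ri},g_{rj})$ then has a smooth density, and Plancherel's theorem in $\R^2$ gives
\begin{align*}
|\mathbb E(\Sigma_\tau)_{ij}|
&\le\frac1{4\pi^2}\iint|\hat\psi_\tau(\omega)|\,|\hat\psi_\tau(\omega')|\,e^{-\|\omega x_i+\omega'x_j\|^2/2}\,d\omega\,d\omega'\\
&\le\frac{\sqrt{2\pi}}{4\pi^2}\int|\hat\psi_\tau(\omega)|^2e^{-\omega^2\sin^2\vartheta/2}\,d\omega
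\le\tau e^{-\lambda_0^2/(16\alpha^2)}\le\frac\tau n .
\end{align*}
The second step uses $2|uv|\le|u|^2+|v|^2$ and integrates out the other variable. Every absolute row sum of $\mathbb E\Sigma_\tau$ is thus at most $3\tau$, which proves the claim.

Apply \eqref{eq:ch2} with $B=4n/m$ and $s=24\tau+8n\ell/m$. Except with probability $2\ell ne^{-2\ell}\le\delta/8$,
\[
\|\Sigma_\tau\|\le24(\tau+\alpha/\chi)\qquad\text{for all }\tau\in\cT .
\]
We add this to our event. The remaining steps are deterministic.

For $q\in\R^n$ define
\[
A_{r\tau}(q)=\Big|\sum_iq_i\psi_\tau(g_{ri})\Big|,\qquad
B_{r\tau}(q)=\Big\|\sum_iq_i\psi_\tau(g_{ri})\,x_ix_i^\top\Big\|_F .
\]
Then
\begin{equation}\label{eq:AB}
\Av A_{r\tau}(q)^2\le24(\tau+\alpha/\chi)\|q\|^2,\qquad \Av B_{r\tau}(q)^2\le24(\tau+\alpha/\chi)\|q\|^2 .
\end{equation}
The second bound follows by applying the first to each matrix entry, since $\|x_ix_i^\top\|_F=1$.

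If $q$ has nonnegative entries, then for every $s\ge0$,
\begin{equation}\label{eq:band}
\sum_iq_i\,\I\{\alpha/n<|g_{ri}|\le s\}\le\frac{2s}\alpha\|q\|_1+\max_\tau A_{r\tau}(q).
\end{equation}
This is immediate for $s\le\alpha/n$ and for $s>\alpha$. In between, use \eqref{eq:split} with $s\le\tau<2s$. By \eqref{eq:AB}, we also have $\Av\max_\tau A_{r\tau}(q)^2\le C\ell\alpha\|q\|^2$.

\subsection{Summing the activation changes}

Fix $W\in\cB$, $J\in\cJ(W)$ and a unit vector $v\in\R^n$, and put $c_i=|v_i|$. Then
\[
\|(J-J_0)^\top v\|^2=\Av\Big\|\sum_iv_i\big(s_{ri}-\I\{g_{ri}>0\}\big)x_i\Big\|^2 .
\]
Choose a unit vector $z_r$ parallel to the $r$-th vector on the right, and a unit vector $u_r$ parallel to $w_r-w_r(0)$. Set $d_{ri}=\max\{|z_r^\top x_i|,|u_r^\top x_i|\}\le1$. The coefficient of $x_i$ vanishes if $|g_{ri}|>R_rd_{ri}$. Hence
\[
\|(J-J_0)^\top v\|^2\le\Av\Phi_r^2,\qquad \Phi_r=\sum_ic_id_{ri}\,\I\{|g_{ri}|\le R_rd_{ri}\}.
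\]
Let $\theta$ attain the minimum in \eqref{eq:chi}. For every unit vector $z$,
\begin{equation}\label{eq:usechi}
n\theta^4\le\chi,\qquad \sum_{i:\,d_{ri}>\theta}d_{ri}^2\le2\chi,\qquad \sum_i(z^\top x_i)^4\le\chi .
\end{equation}
Put $\nu_r=\max\{R_r^2/\alpha,\ \alpha/\chi\}$. For each $r$, assign every index $i$ to the first of the five classes below that applies. This splits $\Phi_r$ as $\Phi_{r1}+\dots+\Phi_{r5}$. We show that $\Av\Phi_{rk}^2\le C\ell\alpha$ for each $k$.

\paragraph{Class 1: $|g_{ri}|\le\alpha/n$.}
By Cauchy--Schwarz, $\Phi_{r1}^2$ is at most the number of such $i$. By \eqref{eq:count} and \eqref{eq:budget}, $\Av\Phi_{r1}^2\le8(\alpha+n\ell/m)\le16\alpha$.

\paragraph{Class 2: $d_{ri}\le\theta$.}
Use \eqref{eq:band} with $q=\theta c$ and $s=\theta R_r$. Since $\theta^2\|c\|_1\le\theta^2\sqrt n\le\sqrt\chi$,
\[
\Phi_{r2}\le2\sqrt\chi R_r/\alpha+\max_\tau A_{r\tau}(q).
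\]
By \eqref{eq:budget} and $\|q\|\le1$, its mean square is at most $C\ell\alpha$.

\paragraph{Class 3: $c_i^2>1/\chi$.}
The vector $q_i=c_i\I\{c_i^2>1/\chi\}$ has $\|q\|_1\le\sqrt\chi$ and $\|q\|\le1$. So \eqref{eq:band} with $s=R_r$ gives the same bound as in Class~2.

\paragraph{Class 4: $|g_{ri}|\le\nu_r$.}
Now let $q_i=c_i^2\I\{c_i^2\le1/\chi\}$, so that $\|q\|_1\le1$ and $\|q\|^2\le1/\chi$. By Cauchy--Schwarz and \eqref{eq:usechi},
\[
\Phi_{r4}^2\le2\chi S_r,\qquad S_r=\sum_iq_i\I\{|g_{ri}|\le\nu_r\}.
\]
We claim that
\[
S_r\le\sum_iq_i\I\{|g_{ri}|\le\alpha/\chi\}+\frac{4R_r^2}{\alpha^2}+\alpha\sum_{\tau\ge\alpha/\chi}\frac{A_{r\tau}(q)^2}\tau .
\]
If $\nu_r=\alpha/\chi$, the first term suffices. If $\nu_r>\alpha$, the second term exceeds $1\ge S_r$. Otherwise $\nu_r=R_r^2/\alpha\in(\alpha/\chi,\alpha]$, and since $\chi\le n$ we can choose $\tau\in\cT$ with $\nu_r\le\tau<2\nu_r$. Then \eqref{eq:split} gives
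\[
S_r\le\frac\tau\alpha+A_{r\tau}(q)\le\frac{2\tau}\alpha+\frac\alpha\tau A_{r\tau}(q)^2,
\]
which proves the claim. By \eqref{eq:count}, \eqref{eq:budget} and \eqref{eq:AB}, each of the three terms has average at most $C\ell\alpha/\chi$. Thus $\Av\Phi_{r4}^2\le C\ell\alpha$.

\paragraph{Class 5: $|g_{ri}|>\nu_r$.}
Here we use
\[
d_{ri}\,\I\{|g_{ri}|\le R_rd_{ri}\}\le R_r\,\frac{(z_r^\top x_i)^2+(u_r^\top x_i)^2}{|g_{ri}|}.
\]
By the choice of $\cT$ and by \eqref{eq:split}, for all real $g$,
\[
\frac{\I\{|g|>\nu_r\}}{|g|}\le\frac1\alpha+\sum_{\tau>\nu_r}\frac2\tau\I\{|g|\le\tau\}\le\frac{5\ell}\alpha+\sum_{\tau>\nu_r}\frac2\tau\psi_\tau(g),
\]
where the left side is read as $0$ at $g=0$. The right side is nonnegative, so after inserting it we may extend the sum to all $i$. For a unit vector $z$, we have $\sum_ic_i(z^\top x_i)^2\le\sqrt\chi$ by \eqref{eq:usechi}, and $\sum_ic_i(z^\top x_i)^2\psi_\tau(g_{ri})\le B_{r\tau}(c)$. Therefore
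\[
\Phi_{r5}\le\frac{10\ell\sqrt\chi R_r}\alpha+4\sum_{\tau>\nu_r}\frac{R_r}\tau B_{r\tau}(c).
\]
The first term has mean square at most $100\ell\alpha$ by \eqref{eq:budget}. For the second, $\sum_{\tau>\nu_r}R_r^2/\tau\le2R_r^2/\nu_r\le2\alpha$, so Cauchy--Schwarz and \eqref{eq:AB} give
\[
\Av\Big(\sum_{\tau>\nu_r}\frac{R_r}\tau B_{r\tau}(c)\Big)^2\le2\alpha\sum_{\tau\ge\alpha/\chi}\frac{\Av B_{r\tau}(c)^2}\tau\le C\ell\alpha .
\]

Adding the five classes, we obtain $\|J-J_0\|^2\le C\ell\alpha=Cc_0\xi^2\lambda_0$. Choosing $c_0\le1/C$ proves \eqref{eq:jac}. \qed

\section{Proof of Proposition~\ref{prop:chi}}\label{app:chi}

The choice $\theta=0$ gives $\chi\le\|X\|^2\le n$. The expression in \eqref{eq:chi} equals $n$ at $\theta=1$, and for $\theta<1$ it is at least $1$, as $z=x_1$ shows.

For $T\subseteq[n]$, let $X_T$ be the submatrix with rows in $T$. We claim that, for $A,B\ge0$,
\begin{equation}\label{eq:sub}
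\|X_T\|^2\le A+B|T|\ \text{ for all }T\qquad\Longrightarrow\qquad\chi\le2A+4nB^2 .
\end{equation}
If $2B>1$, this follows from $\chi\le n$. Otherwise take $\theta=\sqrt{2B}$, a unit vector $z$, and $T=\{i:|z^\top x_i|>\theta\}$. The sum $S=\sum_{i\in T}(z^\top x_i)^2$ satisfies $S\le A+B|T|\le A+S/2$, so $S\le2A$. This proves \eqref{eq:sub}. Gershgorin's theorem allows $A=1$ and $B=\max_{i\ne j}|x_i^\top x_j|$, which gives the second deterministic bound.

For uniform inputs, the rows of $\sqrt pX$ are independent, centered, isotropic and sub-Gaussian with an absolute constant. By \cite[Theorem 4.6.1]{vershynin}, for fixed $T$ and $u\ge0$,
\[
\sqrt p\,\|X_T\|\le\sqrt{|T|}+C(\sqrt p+u)
\]
with probability at least $1-2e^{-u^2}$. Take $u^2=2|T|\ell$. A union bound over nonempty $T$ costs at most $2\sum_{k\ge1}n^ke^{-2k\ell}\le\delta/2$. So \eqref{eq:sub} applies with $A=C$ and $B=C\ell/p$.

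The spherical cap bound $\mathbb P(|x_i^\top x_j|\ge u)\le2e^{-pu^2/2}$ shows that $(x_i^\top x_j)^2\le4\ell/p$ for all $i\ne j$, except with probability $\delta/2$. If $n\le p^2$ and $p\ge128\ell^3$, the matrix $G_{ij}=(x_i^\top x_j)^6$ then has off-diagonal row sums at most $1/2$, so $G\succeq I/2$.

The entries of $H^\infty$ are the values of $u/4+u\arcsin(u)/(2\pi)$ at $u=x_i^\top x_j$. The Taylor series of this function converges on $[-1,1]$ and has nonnegative coefficients, and the coefficient of $u^6$ is $3/(80\pi)$. By the Schur product theorem, $H^\infty\succeq\frac3{80\pi}G$. Hence $\lambda_0\ge3/(160\pi)>1/200$. \qed

\end{document}
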